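# Smoothed Complexity of Regularization Paths for Combinatorial Losses and Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structured support vector machines and least squares with a polyhedral penalty have piecewise affine regularization paths. Exact path algorithms pay for every piece, and in the worst case there are exponentially many. Polynomial bounds under Gaussian perturbation of the data are known for the Lasso, where every dual constraint has its own noise. We treat losses and penalties defined by exponentially many constraints that share the same noise, of level $\sigma$. For a structured SVM with $n$ examples whose outputs are paths, trees or matchings on $m$ edges, the expected number of pieces is $\widetilde O(nm^4/\sigma)$ in any feature dimension up to $nm$. For SLOPE with $p$ variables it is $\widetilde O(p^{5/2}/\sigma)$, for every choice of weights. Similar bounds hold for submodular norms and graph total variation. Both results rest on conditions on the edges and facets of the underlying polytope. For penalties, some condition is necessary: we give a generalized Lasso with three small integers per row whose path has $2^{\Omega(p)}$ pieces with high probability, whatever the unperturbed data.

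## 1 Introduction

### 1.1 Following the path instead of solving on a grid

Take $n$ training examples with combinatorial outputs. Example $i$ has a set of feasible outputs $\mathcal Y_i\subseteq\{0,1\}^m$, a correct output $y_i\in\mathcal Y_i$, and a matrix $\Phi_i\in\mathbb R^{d\times m}$ whose columns are the features of its $m$ parts. The structured SVM with Hamming loss (Taskar et al., 2003; Tsochantaridis et al., 2005) is
$$
w(\lambda)=\operatorname*{argmin}_{w\in\mathbb R^d}\ \frac\lambda2\|w\|^2+\sum_{i=1}^n\max_{y\in\mathcal Y_i}\Big\{\|y-y_i\|_1+\langle w,\Phi_i(y-y_i)\rangle\Big\}.\tag{1.1}
$$
Combinatorial structure may also enter through the penalty. Given $X\in\mathbb R^{n\times p}$, $y\in\mathbb R^n$ and a polytope $B\subset\mathbb R^p$, let
$$
\beta(\lambda)\in\operatorname*{argmin}_{\beta\in\mathbb R^p}\ \frac12\|y-X\beta\|^2+\lambda\,\Omega(\beta),\qquad \Omega(\beta)=\max_{b\in B}\langle b,\beta\rangle.\tag{1.2}
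$$
When the solutions are unique, $\lambda w(\lambda)$ and $\beta(\lambda)$ are continuous and piecewise affine on $(0,\infty)$. This is a standard property of parametric quadratic programs; see Rosset and Zhu (2007). We write $N$ for the number of pieces.

Hastie et al. (2004) suggested from experiments that $N$ is linear in $n$ for the binary SVM. In the worst case it is exponential, both for the SVM (Gärtner et al., 2012) and for the Lasso (Mairal and Yu, 2012). Li and Singer (2018) showed that a small perturbation of the design makes the Lasso path polynomial, and suggested that this should extend to other problems. We ask whether it extends to (1.1) and (1.2), where the loss or the penalty has exponentially many linear pieces.

### 1.2 Discussion on the modelling choices

**Why is the Lasso argument not enough?** The dual of the Lasso has one pair of constraints per column of $X$. One can remove columns, use their independence from the remaining problem, and take a union bound. In (1.1), all $|\mathcal Y_i|$ constraints of an example share $m$ random vectors. Removing one constraint creates no independence, and a union bound costs an exponential factor. SLOPE, with its $3^p-1$ dual constraints, raises the same difficulties.

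**What is perturbed?** We perturb every entry of the $\Phi_i$, or of $(X,y)$. The output sets, labels, loss and penalty stay exact. For (1.1), this models dense part features, such as edge features in matching or routing. It does not preserve prescribed zeros or repeated blocks in $\Phi_i$.

**Why assume anything about the polytope?** Noise in the data leaves the polytope unchanged. Theorem 4 shows that the polytope alone can force an exponential path.

### 1.3 Related works

**Relevant estimators.** Three examples run through the paper.

**Example 1 (Combinatorial prediction).** The set $\mathcal Y_i$ consists of the source-to-sink paths of an acyclic digraph, or of the spanning trees, arborescences or matchings of a graph. Osokin et al. (2016) note that the exact structured SVM path is piecewise affine, and compute an approximate one.

**Example 2 (SLOPE and submodular norms).** Let $f$ be a nondecreasing submodular function with $f(\emptyset)=0$ and $f(\{j\})>0$. The polytope $B=\{b:\sum_{j\in S}|b_j|\le f(S)\text{ for all }S\}$ defines a norm (Bach, 2010). If $f(S)$ depends only on $|S|$, this norm is SLOPE (Bogdan et al., 2015). Nomura (2020) and Dupuis and Tardivel (2024) give exact path algorithms for SLOPE.

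**Example 3 (Generalized Lasso).** Here $\Omega(\beta)=\|D\beta\|_1$, which includes total variation on graphs. Tibshirani and Taylor (2011) give a path algorithm.

**Smoothed bounds.** For the Lasso with $n\ge p$, Li and Singer (2018) prove $N=O(n^{1.1}(p/(\epsilon\sigma))^6)$ with probability $1-\epsilon$. Sharma (2026, Theorem 5.9) proves $\mathbb EN=\widetilde O(np^{5/2}/\sigma^2)$. Each bound is in its authors' normalization of $\sigma$. We know of no earlier polynomial bound for structured SVMs, or for SLOPE and general submodular norms with a general design, even for purely Gaussian data.

**Techniques.** Summing conditional estimates over candidate faces goes back to the analysis of the simplex method (Borgwardt, 1987; Spielman and Teng, 2004). Shifting along an interior direction of a normal cone is used by Dadush and Hähnle (2016). Our angle condition is a relative of the $\delta$-distance property of Brunsch and Röglin (2013). These works concern linear objectives, whose optima are vertices, whereas our paths visit faces of all dimensions. Section 3.3 extends the column removal of Li and Singer to hyperplanes. Section 3.4 uses iterated folding, as do Ben-Tal and Nemirovski (2001) and Telgarsky (2016).

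### 1.4 Contributions

We bound the expected number of pieces of the entire path for structured SVMs (Theorem 2) and for polyhedral penalties (Theorem 3). The bounds are nearly linear in $1/\sigma$. They involve neither the number of outputs nor the number of facets. We also show that the generalized Lasso, as a class, has exponential smoothed complexity (Theorem 4).

We count pieces, not bit operations, and we do not claim that our exponents are optimal. We leave open whether Theorem 2 extends to arbitrary sets $\mathcal Y_i\subseteq\{0,1\}^m$.

### 1.5 Outline and notation

Section 2 gives the model and a summary theorem. Section 3 contains the conditions and the proofs. Two Gaussian lemmas are proved in Appendix A.

The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The standard Gaussian density is $\varphi$, the all-ones vector is $\mathbf 1$, and $\mathbb I$ denotes an indicator. The letter $C$ stands for universal constants. In (1.1) we set $q=nm$.

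## 2 The smoothed model and its guarantees

### 2.1 Perturbed data

Below, barred quantities are deterministic, and $G_i$ and $G$ have independent standard Gaussian entries.

**Assumption (Gauss).**

- In (1.1), $\Phi_i=\bar\Phi_i+\sigma G_i$ independently over $i$. The columns of $\bar\Phi_i$ have norm at most $1$, and $0<\sigma\le(d+\log q)^{-1/2}$.
- In (1.2), $[X,y]=[\bar X,\bar y]+\sigma G$, with $\|[\bar X,\bar y]\|\le1$ and $0<\sigma\le(n+p)^{-1/2}$.

Rescaling the data only reparametrizes the path. Larger noise, including purely Gaussian data, therefore reduces to the largest allowed $\sigma$.

We use the standard tail bound $\mathbb P(\|G\|>\sqrt a+\sqrt b+t)\le e^{-t^2/2}$ for an $a\times b$ Gaussian matrix. It implies that each fixed moment of $\|[X,y]\|$, and of the largest column norm of the $\Phi_i$, is bounded by a constant.

### 2.2 Guarantees

**Theorem 1.** *Under (Gauss), the following hold.*

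1. *For the structured SVMs of Example 1 with $d\le nm$,*
$$\mathbb EN\le C\,\frac{nm^4}{\sigma}\log\frac{2nm}\sigma .$$
2. *For SLOPE with any weights, and for all $n$ and $p$,*
$$\mathbb EN\le C\,\frac{p^{5/2}}{\sigma}\log\frac1\sigma .$$
3. *There are a constant $c>0$ and, for infinitely many $p$, a matrix $D$ with $O(p)$ rows and bounded integer entries with the following property. If $n\ge2$ and $\sigma\ge2^{-cp}$, then for every $(\bar X,\bar y)$ the generalized Lasso has $N\ge2^{cp}$ with probability at least $1-2^{-cp}$.*

The three statements follow from Theorems 2, 3 and 4, respectively.

## 3 Main results

### 3.1 The geometric conditions

**Property (Int).** Each $\operatorname{conv}(\mathcal Y_i)$ is described by linear inequalities whose left-hand sides have integer coefficients of absolute value at most $U$. The number of inequalities is unrestricted.

**Example 1 (continued).** All these polytopes satisfy (Int) with $U=1$, as do matroid and matroid intersection polytopes (Schrijver, 2003).

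**Property (Ang).** Let $V=\operatorname{span}B\ne\{0\}$.

- We have $\dim V^\perp<n$. Within $V$, the polytope $B$ lies between the centered balls of radii $r_->0$ and $r_+$. We set $\kappa=r_+/r_-$.
- The edges of $B$ have at most $\ell$ directions.
- There is a finite description $B=\{b\in V:\langle a_i,b\rangle\le b_i\text{ for all }i\}$ with unit vectors $a_i\in\mathbb R^p$ such that $|\langle a_i,e\rangle|\in\{0\}\cup[\delta,1]$ for every unit edge direction $e$.

**Example 2 (continued).** The norm is linear once the signs of $\beta$ and the order of the $|\beta_j|$ are fixed. Edges are therefore parallel to a coordinate vector, or to the sum or difference of two. The defining inequalities have coefficients in $\{0,\pm1\}$. We can take
$$\ell=p^2,\qquad\delta=(2p)^{-1/2},\qquad\kappa=p\,\frac{\max_jf(\{j\})}{\min_jf(\{j\})}.$$
For SLOPE, $\kappa=p\le\sigma^{-2}$, whatever the weights.

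**Example 3 (continued).** Here $B=D^\top[-1,1]^\ell$, and its edges are parallel to rows of $D$. For total variation on a connected graph, $B$ is described by the cut inequalities, so we can take $\delta=(2p)^{-1/2}$.

More generally, let $D$ be an integer matrix with $\dim\ker D<n$ and all minors bounded by $\Delta$ in absolute value. By Cramer's rule, the facets of $B$ have integer normals of norm at most $\Delta\sqrt p$. We can then take $\delta=1/(p\Delta^2)$ and $\kappa=\ell p\Delta^2$.

### 3.2 Structured support vector machines

**Theorem 2.** *Under (Gauss) and (Int), the path of (1.1) satisfies*
$$\mathbb EN\le C\,\frac{Um^3\sqrt{q(q+d)}}{\sigma}\,\log\frac{2q}{\sigma}.$$

Each face of the dual polytope proposes a candidate solution. We charge the rate at which a candidate loses optimality to the event that it is optimal. These events are disjoint, so the number of faces drops out.

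*Proof.* **Step 1: a distance problem.** Let $\Sigma_i=\operatorname{diag}(\mathbf 1-2y_i)$, and set
$$Q_i=\Sigma_i(\operatorname{conv}\mathcal Y_i-y_i),\qquad Q=Q_1\times\dots\times Q_n,\qquad Z=[\Phi_1\Sigma_1,\dots,\Phi_n\Sigma_n].$$
Each $Q_i$ is a $0/1$ polytope that contains $0$ and satisfies (Int). We have $Z=\bar Z+\sigma G$ with $G$ a standard Gaussian $d\times q$ matrix. Let $\varrho$ be the largest column norm of $Z$.

The sum in (1.1) equals $\max_{\alpha\in Q}\langle\mathbf 1+Z^\top w,\alpha\rangle$. By the minimax theorem, $\lambda w(\lambda)=-Z\alpha$, where $\alpha$ minimizes $\frac12\|Z\alpha\|^2-\lambda\langle\mathbf 1,\alpha\rangle$ over $Q$.

The slice $Q_\nu=\{\alpha\in Q:\langle\mathbf 1,\alpha\rangle=\nu\}$ is nonempty for $0\le\nu\le\bar\nu$, where $\bar\nu\le q$ is an integer. Let $\omega(\nu)$ be the point of smallest norm in $ZQ_\nu$, and let $g(\nu)=\|\omega(\nu)\|$. The map $\omega$ is continuous and piecewise affine. The function $g$ is convex with $g(0)=0$, hence nondecreasing. We have $\lambda w(\lambda)=-\omega(\nu(\lambda))$, where $\nu(\lambda)$ minimizes $g(\nu)^2/2-\lambda\nu$.

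If $g\equiv0$, then $N=1$. Otherwise $\{g>0\}=(\nu_0,\bar\nu]$. The function $g^2/2$ is strictly convex on this interval and has right derivative $0$ at $\nu_0$. Thus $\nu(\lambda)>\nu_0$ is unique and nondecreasing in $\lambda$. It is affine in $\lambda$ while it stays inside a piece of $\omega$, and constant while it sits at an endpoint. Therefore
$$N\le 2(q+N')+1,\tag{3.1}$$
where $N'$ counts the non-integer breakpoints of $\omega$ in $\{g>0\}$.

**Step 2: candidates.** Let $\nu$ be a non-integer. The function $\langle\mathbf 1,\cdot\rangle$ is nonconstant on any face $F=\prod_iF_i$ of $Q$ that meets $Q_\nu$. For each face on which it is nonconstant, choose two vertices with different coordinate sums that differ in only one block. A multiple $f$ of their difference satisfies
$$\langle\mathbf 1,f\rangle=1,\qquad\|Zf\|\le m\varrho.$$
Let $L_F$ be the space of directions of $F$ orthogonal to $\mathbf 1$. Almost surely, $Z$ has rank $\min(d,\dim L_F)$ on every $L_F$.

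Suppose that $\dim L_F<d$. Then $\|Z\alpha\|$ has a unique minimizer $\alpha_F(\nu)$ on $\{\alpha\in\operatorname{aff}F:\langle\mathbf 1,\alpha\rangle=\nu\}$, and this minimizer is affine in $\nu$. Write $Z\alpha_F=g_Fv_F$ with $\|v_F\|=1$, and define the open set
$$O_F=\{\nu\notin\mathbb Z:\ \alpha_F(\nu)\in\operatorname{relint}F,\ g_F(\nu)>0\}.$$
Let $P_F$ be the orthogonal projector onto $(ZL_F)^\perp$. Then $P_Fv_F=v_F$ and $(Z\alpha_F)'=P_FZf$. On $O_F$ this gives
$$g_F'=\langle v_F,Zf\rangle,\qquad v_F'=\frac{(I-v_Fv_F^\top)P_FZf}{g_F},\qquad g_F''=g_F\|v_F'\|^2.\tag{3.2}$$

Suppose that $g(\nu)>0$ and that a minimizer of $\|Z\alpha\|$ over $Q_\nu$ lies in $\operatorname{relint}F$. Then $\omega(\nu)\perp ZL_F$, so $\dim L_F<d$ and the minimizer equals $\alpha_F(\nu)$. A segment of minimizers would contain two points in the relative interior of one face. The minimizer is therefore unique.

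The vector
$$\theta_F=-Z^\top v_F+g_F'\mathbf 1$$
is orthogonal to $L_F$ and to $f$, hence to all directions of $F$. By the optimality conditions, for $\nu\in O_F$ the candidate is optimal exactly when $\theta_F(\nu)$ belongs to the normal cone of $Q$ at $F$. This is automatic if $F=Q$.

For $F\ne Q$, fix a vertex $a_i^0$ of each $F_i$. Let $\mathcal E_F\subset\mathbb R^q$ consist of the vectors $a-a_i^0$, placed in block $i$, where $a$ is a vertex of $Q_i$ outside $F_i$. The normal cone condition reads $\langle\theta_F,e\rangle\le0$ for all $e\in\mathcal E_F$.

Among the inequalities of (Int) that are tight on $F_i$, choose a maximal linearly independent family, and let $c_i$ be the sum of their outer normals. A vertex outside $F_i$ is slack in at least one of them, and slacks are integers. So $c=(c_1,\dots,c_n)$ satisfies
$$\langle c,\cdot\rangle\text{ is constant on }F,\qquad\|c\|_\infty\le mU,\qquad\langle c,e\rangle\le-1\quad(e\in\mathcal E_F).$$
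Define
$$Y_F(\nu)=\min_{e\in\mathcal E_F}\frac{\langle\theta_F(\nu),e\rangle}{\langle c,e\rangle}.$$
The candidate is optimal exactly when $Y_F\ge0$. If $Y_F(\nu)>0$, it stays optimal near $\nu$. Every breakpoint counted by $N'$ is therefore a zero in $O_F$ of some $Y_F$ with $F\neq Q$.

Each $e\in\mathcal E_F$ has at most $m$ nonzero entries, all equal to $\pm1$. The speed of $Y_F$ is thus bounded by
$$S_F:=\max_{e\in\mathcal E_F}|\langle\theta_F',e\rangle|\le m\varrho\|v_F'\|+mg_F''.\tag{3.3}$$

**Step 3: a Gaussian coordinate on which the candidate does not depend.** Fix $F\ne Q$ and a non-integer $\nu$ with $F\cap Q_\nu\ne\emptyset$. Let $\gamma=\langle c,\alpha\rangle/\nu$ for any $\alpha\in F\cap Q_\nu$. Since $\|\alpha\|_1=\nu$, we have $|\gamma|\le mU$. Put $\tilde c=c-\gamma\mathbf 1$. Then
$$\tilde c\perp\{\alpha\in\operatorname{aff}F:\langle\mathbf 1,\alpha\rangle=\nu\},\qquad\langle\tilde c,f\rangle=-\gamma,\qquad\|\tilde c\|\le2mU\sqrt q.$$
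Moreover $\tilde c\ne0$, since otherwise $\gamma=0$ and $c=0$. Let $b=\tilde c/\|\tilde c\|$.

By the orthogonality above, $Z(I-bb^\top)$ determines $P_F$, $\alpha_F(\nu)$, $g_F(\nu)$ and $v=v_F(\nu)$. The vector $Zb$ is independent of this matrix. Consequently $\zeta=-\langle v,Gb\rangle$ is standard Gaussian and independent of
$$\mathcal G_\nu=\text{the }\sigma\text{-field generated by }Z(I-bb^\top)\text{ and }(I-vv^\top)Zb.$$
We can write $Z=Z^\circ-\sigma\zeta\,vb^\top$ with $Z^\circ$ measurable for $\mathcal G_\nu$.

In the formula (3.2) for $v_F'$, the term in $\zeta$ is annihilated. Also $Z^\top v_F'=Z^{\circ\top}v_F'$, because $v_F'\perp v$. Hence $v_F'$, $g_F''$, $\theta_F'$ and $S_F$ are $\mathcal G_\nu$-measurable at $\nu$. In contrast,
$$\theta_F(\nu)=\theta^\circ+\sigma\zeta\,(b-\langle b,f\rangle\mathbf 1)=\theta^\circ+\frac{\sigma\zeta}{\|\tilde c\|}\,c,\qquad Y_F(\nu)=Y^\circ+\frac{\sigma\zeta}{\|\tilde c\|},$$
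with $\theta^\circ$ and $Y^\circ$ measurable for $\mathcal G_\nu$. Lemma A.1 and the bound $|\zeta|\le\|G\|$ give
$$\mathbb EN'\le\frac{2mU\sqrt q}{\sigma}\int\mathbb E\Big[\|G\|\sum_F\mathbb I\{\nu\in O_F,\ Y_F(\nu)\ge0\}\,S_F(\nu)\Big]d\nu.$$

At most one indicator is nonzero, by uniqueness of the minimizer. Outside finitely many $\nu$, the corresponding candidate agrees locally with the true path. From now on let $v=\omega/g$, and take integrals over the smooth pieces in $\{g>0\}$. By (3.2) and convexity, $0\le g'\le m\varrho$ and $\int g''\le m\varrho$. With (3.3), we obtain
$$\mathbb EN'\le\frac{2m^2U\sqrt q}{\sigma}\ \mathbb E\Big[\|G\|\varrho\Big(m+\int\|v'\|\,d\nu\Big)\Big].\tag{3.4}$$

**Step 4: the length of $v$.** Let $\varepsilon=(\sigma/(dq))^8$. By (3.2),
$$\|v'\|=\sqrt{g''/g}\le\tfrac12\big(g''/g'+g'/g\big).$$
Both $g$ and $g'$ are nondecreasing, with $g\le q\varrho$ and $g/q\le g'\le m\varrho$. Hence
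$$\int_{\{g\ge\varepsilon\}}\|v'\|\,d\nu\le\tfrac12\log_+\frac{mq^2\varrho^2}{\varepsilon^2}.\tag{3.5}$$

It remains to treat $\{0<g<\varepsilon\}$. Every nonzero vertex of $Q$ has coordinate sum at least $1$. So for $\nu<1$ we have $Q_\nu=\nu Q_1$, and $v$ is constant.

Fix a non-integer $\nu>1$, and let $k$ be the rank of $P_F$ for the optimal face. By (3.2),
$$\|v'\|\le\mathbb I\{k\ge2\}\,m\varrho/g.$$
Condition on $Z_\perp=Z(I-\mathbf 1\mathbf 1^\top/q)$. The vector $\xi=\nu Z\mathbf 1/q$ is independent of $Z_\perp$ and is Gaussian with covariance $(\nu^2\sigma^2/q)I$. Moreover,
$$\omega(\nu)=\xi-\operatorname{proj}_{-Z_\perp Q_\nu}(\xi).$$
Where the optimal face is $F$, this function of $\xi$ is affine with linear part $P_F$. Lemma A.2 gives
$$\mathbb P(k\ge2,\ 0<g\le t)\le3dqt^2/\sigma^2.$$
Summing over dyadic $t\le\varepsilon$,
$$\mathbb E\big[\mathbb I\{k\ge2,\ 0<g<\varepsilon\}\,g^{-3/2}\big]\le Cdq\sqrt\varepsilon/\sigma^2\le Cq^{-3}.$$
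Hölder's inequality with exponents $3$ and $3/2$ now yields
$$\mathbb E\Big[\|G\|\varrho\int_{\{0<g<\varepsilon\}}\|v'\|\,d\nu\Big]\le C\,mq\,\sqrt{q+d}\;q^{-2}\le C\sqrt{q+d}.$$
Together with (3.5), this bounds the expectation in (3.4) by $C\sqrt{q+d}\,(m+\log(2dq/\sigma))$. Since $d\le\sigma^{-2}$, the theorem follows from (3.1). ∎

### 3.3 Polyhedral penalties

The faces of $B$ may be arbitrarily small, for instance when two SLOPE weights nearly coincide. The next bound does not depend on their size.

**Theorem 3.** *Under (Gauss) and (Ang), the path of (1.2) is almost surely unique, and*
$$\mathbb EN\le C\,\frac{\ell}{\delta\sigma}\,\log\frac\kappa\sigma.$$

We first locate the breakpoints. The uniqueness statement below is known for the generalized Lasso and for polyhedral norms (Ali and Tibshirani, 2019; Schneider and Tardivel, 2022).

**Proposition 1.** *Almost surely, $\beta(\lambda)$ is unique for all $\lambda>0$. Every breakpoint is a boundary point of $\{\lambda:\langle e,\beta(\lambda)\rangle>0\}$ for one of the at most $2\ell$ unit vectors $e$ parallel to an edge of $B$.*

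*Proof.* The signs of the $\langle e,\beta\rangle$ determine the face of $B$ that maximizes $\langle\cdot,\beta\rangle$. So $\Omega$ is linear on each relatively open cell of the arrangement of hyperplanes $e^\perp$. Let $L$ be the span of a cell, and let $b_L\in L$ be the gradient of $\Omega$ on that cell. A solution in the cell satisfies
$$\operatorname{proj}_LX^\top(y-X\beta)=\lambda b_L.\tag{3.6}$$
If $\dim L>n$, then $b_L\ne0$, because $\Omega$ vanishes only on $V^\perp$. Almost surely this fixed vector lies outside the range of $\operatorname{proj}_LX^\top$, so the cell contains no solution.

If $\dim L\le n$, then $X$ is almost surely injective on $L$. Equation (3.6) then has one solution in $L$, and it is affine in $\lambda$.

The solution set is thus finite and convex, hence a single point. The path is affine wherever its cell is locally constant. ∎

Fix such a vector $e$. Put $\Pi=I-ee^\top$ and $x=Xe$. Then $x$ is independent of $(X\Pi,y)$. Let $\beta^e$ solve (1.2) under the constraint $\beta\perp e$, and write its residual as $y-X\beta^e=\lambda u$. By duality,
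$$u=\operatorname{proj}_{\mathcal P}(y/\lambda),\qquad\mathcal P=\{u:\Pi X^\top u\in\Pi B\}.$$
The vector $z=\Pi X^\top u$ satisfies $\langle z,\beta^e\rangle=\Omega(\beta^e)$. Neither $u$ nor $z$ depends on $x$. Since $e\in V$, the upper boundary of $B$ above a point $z\in\Pi B$ is
$$H(z)=\max\{t:z+te\in B\}=\min_{i:\langle a_i,e\rangle>0}\frac{b_i-\langle a_i,z\rangle}{\langle a_i,e\rangle}.$$

**Proposition 2.** *We have $\langle e,\beta(\lambda)\rangle>0$ if and only if $\langle x,u\rangle>H(z)$.*

*Proof.* Let $\psi(t)$ be the minimum of the objective (1.2) under the constraint $\langle e,\beta\rangle=t$. This convex function has the unique minimizer $\langle e,\beta(\lambda)\rangle$. The minimizer is positive exactly when $\max\partial\psi(0)<0$.

A number $\mu$ belongs to $\partial\psi(0)$ exactly when $\beta^e$ minimizes the objective minus $\mu\langle e,\cdot\rangle$ over $\mathbb R^p$. This means
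$$z+(\langle x,u\rangle+\mu/\lambda)\,e\in\partial\Omega(\beta^e).$$
Every point $z+te$ has inner product $\Omega(\beta^e)$ with $\beta^e$. Such a point is therefore a subgradient exactly when it belongs to $B$. It follows that $\max\partial\psi(0)=\lambda(H(z)-\langle x,u\rangle)$. ∎

*Proof of Theorem 3.* Keep $e$ fixed and use the parameter $s=\log(1/\lambda)$. If $u=0$ for some $s$, then $\beta^e\in V^\perp$ and $y\in XV^\perp$, which has probability zero. We may therefore set
$$h=1/\|u\|,\qquad v=hu,\qquad T=hH(z),\qquad A=1+\|[X\Pi,y]\|.$$
These are functions of $(X\Pi,y)$. By Propositions 1 and 2, it suffices to bound the expected number $N_e$ of zeros of $Y=\langle x,v\rangle-T$ by $C\log(\kappa/\sigma)/(\delta\sigma)$.

Let $J$ be the orthogonal projector onto the directions of the face of $\mathcal P$ whose relative interior contains $u$. On each piece, $u'=Ju$. Hence $h$ is nonincreasing and
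$$\|v'\|=\|Jv\|\,\|(I-J)v\|\le\tfrac12.\tag{3.7}$$

**Step 1: the crossing rate.** Let $\bar x=\bar Xe$. For fixed $s$, the standard Gaussian variable $\langle x-\bar x,v\rangle/\sigma$ is independent of $X\Pi$, $y$ and $(I-vv^\top)x$. These three determine the speed bound $|\langle x,v'\rangle|+|T'|$, because $v'\perp v$. Apply Lemma A.1 and average over $x$ to get
$$\mathbb EN_e\le\frac1\sigma\,\mathbb E\int\chi\,\big(2\|v'\|+|T'|\big)\,ds,\qquad\chi=\varphi\Big(\frac{T-\langle\bar x,v\rangle}{\sigma}\Big).$$
Since $\|\bar x\|\le1$ and $\sigma\le1$, we have $(1+|T|)^2\chi\le C$.

On an interval where index $i$ attains the minimum in $H$,
$$T=\frac{hb_i-\langle a_i,\Pi X^\top v\rangle}{\langle a_i,e\rangle},\qquad\text{so}\qquad|T'|\le\frac{b_i|h'|+A\|v'\|}{\delta}.$$
The point $z+H(z)e$ lies on the relative boundary of $B$ and makes inequality $i$ tight. Its norm is at most $A(1+|T|)/h$. Therefore
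$$0\le b_i\le r_+,\qquad hb_i\le A(1+|T|),\qquad hr_-\le A(1+|T|).$$
These inequalities and the monotonicity of $h$ give
$$\int\chi\,b_i|h'|\,ds\le C\int_0^\infty\min\Big\{r_+,\frac Ah,\frac{A^2}{r_-h^2}\Big\}\,dh=CA(2+\log\kappa).$$
We conclude that
$$\mathbb EN_e\le\frac{C}{\delta\sigma}\,\mathbb E\Big[A\Big(1+\log\kappa+\int\|v'\|\,ds\Big)\Big].\tag{3.8}$$

**Step 2: the length of $v$.** If $p=1$, then $v$ is constant, so assume $p\ge2$.

Let $y_0$ be the component of $y$ orthogonal to $XV^\perp$. The vector $\Pi X^\top y_0$ lies in $V\cap e^\perp$ and has norm at most $A^2$. Also $\mathcal P\subseteq(XV^\perp)^\perp$. For $\lambda\ge A^2/r_-$ we thus have $u=y_0/\lambda$, and $v$ is constant. By (3.7), the range $\sigma^6/r_+\le\lambda\le A^2/r_-$ contributes at most $\frac12\log(A^2\kappa/\sigma^6)$ to the length.

For smaller $\lambda$, let $\varsigma$ be the least nonzero singular value of $X\Pi$. The range of $J$ contains $\ker(\Pi X^\top)$, so $\|(I-J)u\|\le r_+/\varsigma$. By (3.7),
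$$\|v'\|\le\mathbb I\{J\ne0\}\,\frac{\lambda r_+}{\varsigma\,\|\lambda u\|}.$$
Lemma A.2, applied to $y\mapsto\lambda u=\operatorname{proj}_{\lambda\mathcal P}(y)$, gives
$$\mathbb P(J\ne0,\ \|\lambda u\|\le\varepsilon)\le3\sqrt n\,\varepsilon/\sigma.$$

Sankar et al. (2006) prove that a $k\times k$ matrix with independent Gaussian entries of variance $\sigma^2$ and arbitrary means has least singular value at most $\varepsilon$ with probability at most $2.35\sqrt k\,\varepsilon/\sigma$. We apply this to a maximal square submatrix of $X|_{e^\perp}$, written in an orthonormal basis. It yields $\mathbb P(\varsigma\le\varepsilon)\le2.35\sqrt p\,\varepsilon/\sigma$.

Take $\varepsilon=(\lambda r_+)^{1/3}$. Since $\sqrt{n+p}\le1/\sigma$, we get $\mathbb E\|v'\|\le C(\lambda r_+)^{1/3}/\sigma^2$. By Cauchy–Schwarz and (3.7),
$$\mathbb E[A\|v'\|]\le C(\lambda r_+)^{1/6}/\sigma.$$
The integral of this bound against $d\lambda/\lambda$ over $(0,\sigma^6/r_+)$ is a constant. The expectation in (3.8) is therefore at most $C\log(\kappa/\sigma)$. Summing over $e$ concludes the proof. ∎

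**Example 3 (continued).** For unweighted total variation on a connected graph with $\ell$ edges and $n\ge2$, Theorem 3 gives $\mathbb EN=\widetilde O(\ell\sqrt p/\sigma)$. For an integer matrix $D$ it gives $\mathbb EN=\widetilde O(\ell p\Delta^2/\sigma)$.

### 3.4 A penalty whose path stays exponential

For $K\ge2$, write $\beta=(s_0,\dots,s_{3K},x_0,\dots,x_{2K})$, so that $p=5K+2$. Define
$$
\begin{aligned}
\Omega(\beta)=\|D\beta\|_1={}&\sum_{j=1}^{3K}|6s_j-s_{j-1}|+\sum_{j=1}^{K}|6x_j-x_{j-1}|\\
&+\sum_{j=K+1}^{2K}\Big(|6x_j-2x_{j-1}+s_{K+j-1}|+|6x_j+2x_{j-1}+s_{K+j-1}|+|6x_j-s_{K+j-1}|\Big).
\end{aligned}
$$
The matrix $D$ has $7K$ rows, each with at most three nonzero entries. If $D\beta=0$, the three terms with $j=K+1$ in the last sum give $x_K=s_{2K}=0$, and then $\beta=0$. So $\Omega$ is a norm and Proposition 1 applies.

**Theorem 4.** *Under (Gauss), for this penalty, any $n\ge2$ and any $(\bar X,\bar y)$,*
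$$\mathbb P\big(N\ge2^{K-1}\big)\ge1-\frac{44\cdot6^{-K/4}}{\sigma}-e^{-p/2}.$$

*Proof.* Let $\eta=6^{-K}$ and $M=4$. Let $\beta^s$ have $s_j=6^{-j}$ for all $j$ and no other nonzero coordinate. Let $\beta^x$ have $x_j=6^{-j}$ for $j\le K$ and no other nonzero coordinate. Both vectors have norm between $1$ and $2$, and
$$\Omega(\beta^s)\le4\eta^2,\qquad\Omega(\beta^x)=4\eta.$$
Put $a=X\beta^s$, $b=X\beta^x$ and $\tilde b=\|a\|^2b-\langle a,b\rangle a$. We work on the event
$$\|[X,y]\|\le M,\qquad|\langle a,y\rangle|>28M^2\eta,\qquad|\langle\tilde b,y\rangle|>56M^4\eta.\tag{3.9}$$

The first condition fails with probability at most $e^{-p/2}$. For the other two, note that $a$, $b$ and $y$ are independent isotropic Gaussian vectors of variance at least $\sigma^2$. Let $y_\perp$ be the component of $y$ orthogonal to $a$, so that $\langle\tilde b,y\rangle=\|a\|^2\langle b,y_\perp\rangle$. Each of
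$$\|a\|,\qquad|\langle a,y\rangle|/\|a\|,\qquad\|y_\perp\|,\qquad|\langle b,y_\perp\rangle|/\|y_\perp\|$$
is at most $\varepsilon$ with probability at most $\varepsilon/\sigma$. The choice $\varepsilon=11\eta^{1/4}$ shows that (3.9) has the stated probability.

**Step 1: the solution iterates a tent map.** The residual $r=y-X\beta$ satisfies $\|r\|\le\|y\|$ and $X^\top r=\lambda D^\top\mu$, where $\mu_i$ is a subgradient of $|\cdot|$ at $(D\beta)_i$. For $\lambda\ge\lambda_1:=M^2$, this gives $\|D^\top\mu\|_\infty\le1$.

Every variable other than $s_0$ and $x_0$ has coefficient $6$ in one row or in three rows. Its remaining coefficients have absolute values summing to at most $4$. The sum of the $\mu_i$ over those one or three rows is therefore at most $5/6$ in absolute value.

In the case of one row, that row must vanish. In the case of three rows, no two can be both positive or both negative. Hence $s_j=6^{-j}s_0$ for all $j$, $x_j=6^{-j}x_0$ for $j\le K$, and
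$$6x_j=\operatorname{median}\big(2x_{j-1}-s_{K+j-1},\ -2x_{j-1}-s_{K+j-1},\ s_{K+j-1}\big)\qquad(j>K).$$
In particular, $x_K=s_{2K}=0$ implies $\beta=0$. If $s_{2K}\ne0$ and $|x_K|\le|s_{2K}|$, the ratios $\xi_j=x_j/s_{K+j}$ stay in $[-1,1]$ and satisfy
$$\xi_j=2|\xi_{j-1}|-1\qquad(K<j\le2K).\tag{3.10}$$

**Step 2: at $\lambda_2=7M^2/\eta$, we have $x_K=0$ and $\beta\ne0$.** Let $\mu_1,\mu_2,\mu_3$ be the multipliers of the three rows in which $x_{K+1}$ has coefficient $6$. If $x_K\ne0$, the first two rows cannot both vanish, so $|\mu_1|=1$ or $|\mu_2|=1$. Together with $|\mu_1+\mu_2+\mu_3|\le5/6$, this forces $|\mu_2-\mu_1|\ge1/6$. Then
$$\frac\eta3\le|\langle D\beta^x,\mu\rangle|=\frac{|\langle b,r\rangle|}{\lambda}\le\frac{2M^2}{\lambda},$$
which fails at $\lambda_2$.

If $\beta(\lambda)=0$ for some $\lambda\le\lambda_2$, then $|\langle a,y\rangle|\le\lambda_2\Omega(\beta^s)\le28M^2\eta$. This contradicts (3.9), so $\beta\ne0$ on $(0,\lambda_2]$.

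**Step 3: at $\lambda_1$, we have $|x_K|>|s_{2K}|$.** Suppose not. Step 1 gives $|x_j|\le6^{-j}\eta|s_0|$ for all $j$. Therefore
$$y=r+s_0a+\rho,\qquad\|\rho\|\le2M\eta|s_0|.$$
By (3.9), $\|a\|>28M\eta$. Since $\|y-r\|\le2M$, it follows that $|s_0|\,\|a\|\le3M$.

The optimality conditions bound both $|\langle a,r\rangle|$ and $|\langle b,r\rangle|$ by $4M^2\eta$. We also have $\|a\|,\|b\|\le2M$, $\tilde b\perp a$ and $\|\tilde b\|\le2M\|a\|^2$. Hence
$$|\langle\tilde b,y\rangle|\le|\langle\tilde b,r\rangle|+\|\tilde b\|\,\|\rho\|\le32M^4\eta+24M^4\eta,$$
which contradicts (3.9).

**Step 4: counting.** Let $\lambda_3$ be the largest point of $[\lambda_1,\lambda_2]$ at which $|x_K|=|s_{2K}|$. On $[\lambda_3,\lambda_2]$ we have $|x_K|\le|s_{2K}|$ and $s_{2K}\ne0$. On this interval, $|\xi_K|$ moves continuously from $1$ to $0$.

The $K$-th iterate of $\xi\mapsto2|\xi|-1$ alternates between $1$ and $-1$ at consecutive multiples of $2^{1-K}$. By (3.10), the coordinate $x_{2K}=\xi_{2K}s_{3K}$ changes sign at least $2^{K-1}$ times. A continuous piecewise affine function with that many sign changes has at least $2^{K-1}$ pieces. ∎

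**Remark.** By Hadamard's inequality, the minors of $D$ are at most $7^p$. A polynomial dependence on $\Delta$ in Example 3, and on $1/\delta$ in Theorem 3, is therefore unavoidable.

## A Technical lemmas

The first lemma is a conditional form of Rice's upper bound; see Azaïs and Wschebor (2009).

**Lemma A.1.** *Let $O\subseteq\mathbb R$ be a random open set, and let $Y$ and $S\ge0$ be jointly measurable processes on $O$. Assume that $S$ has finite one-sided limits, and that $|Y(t)-Y(s)|\le\int_s^tS$ whenever $[s,t]\subset O$.*

*Let $a>0$. Assume that for each $s$ there are a $\sigma$-field $\mathcal G_s$, a standard Gaussian variable $\zeta_s$ independent of $\mathcal G_s$, and a number $a_s\ge a$ such that*

- *the event $\{s\in O\}$ and the variable $S(s)$ are $\mathcal G_s$-measurable;*
- *on that event, $Y(s)=a_s(\zeta_s-z_s)$, where $z_s$ is $\mathcal G_s$-measurable.*

*Then*
$$
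\begin{aligned}
\mathbb E\,\#\{s\in O:Y(s)=0\}&\le\frac1a\int\mathbb E\big[\mathbb I\{s\in O\}\,S(s)\,\varphi(z_s)\big]\,ds\\
&\le\frac1a\int\mathbb E\big[\mathbb I\{s\in O,\ Y(s)\ge0\}\,S(s)\,|\zeta_s|\big]\,ds.
\end{aligned}
$$

*Proof.* Fix $K,\eta>0$. Let $N_K$ count the zeros in $O\cap(-K,K)$ at which both one-sided limits of $S$ are less than $K$. If $s\ne s^*$ is close enough to such a zero $s^*$, then $S(s)<K$ and $|Y(s)|\le|s-s^*|(S(s)+\eta)$. Hence
$$N_K\le\liminf_{t\downarrow0}\frac1{2t}\int_{-K}^K\mathbb I\big\{s\in O,\ S(s)<K,\ |Y(s)|\le t(S(s)+\eta)\big\}\,ds.$$
Given $\mathcal G_s$, the probability of the last inequality divided by $2t$ tends to $(S(s)+\eta)\varphi(z_s)/a_s$. On $\{S(s)<K\}$, this ratio is at most $(K+\eta)/a$.

Apply Fatou's lemma and dominated convergence. Then let $\eta\to0$ and $K\to\infty$. This gives the first inequality. The second follows from $\varphi(z)=\mathbb E[\zeta\,\mathbb I\{\zeta\ge z\}]$. ∎

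**Lemma A.2.** *Let $\pi:\mathbb R^d\to\mathbb R^d$ be the projection onto a nonempty polyhedron, or the identity minus such a projection. Almost everywhere, its Jacobian is an orthogonal projector; let $k(\xi)$ be its rank. If $\xi\sim\mathcal N(\mu,\sigma^2I)$, then for all $j\ge1$ and $\varepsilon>0$,*
$$\mathbb P\big(k(\xi)\ge j,\ \|\pi(\xi)\|\le\varepsilon\big)\le3\Big(\frac{\sqrt d\,\varepsilon}{\sigma}\Big)^j.$$

*Proof.* Call this event $E$, and let $t=\sigma/(\sqrt d\,\varepsilon)$. The map $\pi$ is monotone and piecewise affine, so $\Theta=\mathrm{id}+t\pi$ is injective. On $E$, its Jacobian determinant is $(1+t)^k\ge t^j$, and $\|\Theta(\xi)-\xi\|\le\sigma/\sqrt d$. The latter bound gives
$$\|\Theta(\xi)-\mu\|^2\le(1+1/d)\big(\|\xi-\mu\|^2+\sigma^2\big).$$
Let $p_0$ and $p_1$ be the densities of $\mathcal N(\mu,\sigma^2I)$ and $\mathcal N(\mu,(1+1/d)\sigma^2I)$. On $E$,
$$p_0(\xi)\le(1+1/d)^{d/2}e^{1/2}\,p_1(\Theta(\xi))\le3\,p_1(\Theta(\xi)).$$
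A change of variables yields $\mathbb P(E)\le3t^{-j}\int_{\Theta(E)}p_1\le3t^{-j}$. ∎
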